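\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Sparsity and the Complexity of Learning\\ Multi-Logit Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-logit model of Gu, Fu and Zhou, a discrete Bayesian network on $p$ nodes has $O(p^2)$ parameters even when its directed acyclic graph (DAG) is complete. We ask whether sparsity is still what makes such a network learnable when the ordering of the nodes is unknown, and we find that it is neither necessary nor sufficient.
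Suppose that the DAG is complete, the number of levels is bounded, every log odds ratio on an edge is at least $\eta$ in magnitude, and the exponentiated coefficients and mean inverse conditional probabilities are at most $K$. Given $K$ and $\eta$, a backward elimination algorithm recovers from observational data the position of every node except a bounded number of initial ones, with sample size and running time polynomial in $p$, $K$ and $1/\eta$. No faithfulness or genericity assumption is made. For binary data the exceptions are the first four nodes, and this is sharp.
In contrast, unless $\mathrm{NP}=\mathrm{RP}$, there is a constant $c_0>0$ such that no polynomial-time algorithm, given samples from an arbitrary binary multi-logit network of bounded degree, can return a multi-logit network within Kullback--Leibler divergence $c_0p$ of it. This holds with constant $K$ and $\eta$, and even if the returned DAG may be complete.
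\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian network represents a joint distribution by one conditional distribution for each node of a directed acyclic graph (DAG). Learning such a network from categorical data meets two obstacles: a conditional probability table grows exponentially with the number of parents, and the ordering of the nodes must be found among $p!$ candidates. \citet{Gu19} removed the first obstacle by using a multi-logit regression, without interactions, at each node. For the second, they searched for a sparse DAG by coordinate descent on a nonconvex penalized likelihood, and they used interventions on every node to establish identifiability. Earlier work that bears on the second obstacle is of two kinds.

The first kind consists of hardness results. Finding a highest-scoring network of bounded in-degree is NP-hard \citep{Chickering96}, and so is approximating the best polytree \citep{Dasgupta99}. It is also NP-hard to find a network with few parameters that represents a given distribution exactly \citep{Chickering04}, even under the promise that one exists \citep{Bhattacharyya24}. In each of these problems the output is required to be small. Without that requirement the problem disappears, since a complete DAG with unrestricted tables fits every distribution in every ordering.

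The second kind uses a restricted model to identify the ordering. Sequential algorithms are known for linear non-Gaussian models \citep{Shimizu11}, additive noise models \citep{Peters14} and overdispersed counts \citep{Park18}, and under conditions on residual variances or entropies \citep{Ghoshal18,Gao21}. For logistic conditionals, \citet{Heckerman95} pointed out that Markov equivalent DAGs need not define the same model. \citet{Janzing09} showed with an OR gate that complete DAGs on four or more binary variables can define different models, and they proposed to compare the likelihoods of all orderings. For generalized linear DAGs, \citet{Ye24} proved identifiability for continuous variables, and consistency of a global optimizer when identifiability is assumed. Most recently, \citet{Deng26} obtained finite-sample guarantees that cover the logistic model. These concern the global optimizer of a nonconvex program and assume a lower bound on the likelihood gap between correct and incorrect orderings.

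The multi-logit model raises a question that does not arise for unrestricted tables. Since even its complete DAG has only $O(p^2)$ parameters, sparsity is no longer needed to keep the model small. Is sparsity then what makes the ordering easy to find? We show that it is not. Under a positivity condition and a lower bound on the edge strengths, the ordering of a \emph{complete} network with a bounded number of levels can be recovered in polynomial time from observational data, apart from a bounded number of initial nodes (Theorem~\ref{thm:complete}). Conditional independence orients no edge of such a network. On the other hand, fitting a binary network of \emph{bounded degree} that meets the same conditions is NP-hard, even to within a constant Kullback--Leibler (KL) error per node (Theorem~\ref{thm:hard}). Here the model is correctly specified, there are no hidden variables, and no limit is placed on the number of edges in the output.

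Section~\ref{sec:form} sets up the model and gives an identifiability theorem. Section~\ref{sec:algo} develops the algorithm and extends it to networks with nested parent sets. Section~\ref{sec:hard} constructs the hard sparse networks, and Section~\ref{sec:disc} discusses what remains open. The longer proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{The multi-logit model}

Let $X_j$ take values in $\{1,\ldots,r_j\}$, where $2\le r_j\le r$, for $j\in V=\{1,\ldots,p\}$ and $p\ge2$. We regard $r$ as fixed. Let $\calG$ be a DAG on $V$ with parent sets $\Pi_j$. A multi-logit network on $\calG$ is a distribution $P(x)=\prod_jp_j(x_j\mid x)$ with
\begin{equation}\label{eq:model}
p_j(\ell\mid x)=\frac{1}{Z_j(x)}\exp\Big\{\beta_{j0}(\ell)+\sum_{i\in\Pi_j}\beta_{ji}(\ell,x_i)\Big\},
\end{equation}
where $Z_j(x)$ is the normalizer. The dummy coding of \citet{Gu19} is one normalization of the coefficient tables $\beta_{ji}$ and gives the same distributions. In all statements we label the nodes so that $1,\ldots,p$ is a topological ordering of $\calG$. The algorithms do not know this labeling, and they receive only i.i.d.\ observations from $P$.

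\begin{definition}[Strong edges]
The log odds ratios of the table $\beta_{ji}$ are the numbers
\[
\beta_{ji}(\ell,t)-\beta_{ji}(\ell',t)-\beta_{ji}(\ell,t')+\beta_{ji}(\ell',t'),\qquad \ell\ne\ell',\ t\ne t'.
\]
The table, or the edge $i\to j$, is $\eta$-strong if all of them are at least $\eta$ in absolute value.
\end{definition}

For binary variables there is one such number up to sign, namely the logistic coefficient of the edge. We use two assumptions, with $K\ge3$ and $0<\eta\le1$:
\begin{itemize}
\item[(A1)] All coefficients lie in $[-\log K,\log K]$, and $\E[1/p_j(\ell\mid X)]\le K$ for all $j$ and $\ell$.
\item[(A2)] Every edge of $\calG$ is $\eta$-strong.
\end{itemize}
Throughout, $\Lambda=pK/\eta$, and $C$ denotes a constant that depends only on $r$ and may change from line to line.

\begin{remark}
The assumptions restrict neither the out-degrees nor the eigenvalues of the covariance matrix. If $\sum_{i\ge0}\max|\beta_{ji}|\le M$ for all $j$, then (A1) holds with $K=3re^{2M}$. Dense networks with large coefficient sums are covered as well. Take a complete DAG with independent $N(0,1/p)$ coefficients. For fixed $x$, the mean of $1/p_j(\ell\mid x)$ over the coefficients is at most $re$, and each log odds ratio is $N(0,4/p)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the assumptions hold with $K=Cp^2/\delta$ and $\eta=\delta p^{-5/2}/C$.
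\end{remark}

\subsection{Identifiability of the ordering}

Put $k=4$ if $r=2$, and $k=r^4$ otherwise.

\begin{theorem}\label{thm:ident}
Assume (A2) for some $\eta>0$, and suppose that $\{j-k,\ldots,j-1\}\subset\Pi_j$ for all $j>k$, as is the case for a complete DAG. If $P$ is also a multi-logit network on a DAG $\calG'$, then every topological ordering of $\calG'$ places node $j$ in position $j$ for all $j>k$.
\end{theorem}

The theorem has no exceptional set of parameters beyond the one excluded by (A2), and it assumes nothing about $\calG'$ or its coefficients.

\begin{remark}\label{rem:sharp}
For binary data the value $k=4$ cannot be lowered. Code the levels as $\pm1$ and set all intercepts to zero, as in the simulations of \citet{Gu19}. An even function of at most three signs is a quadratic polynomial, which is the classical star--triangle identity. Hence the log-probability of $(X_1,\ldots,X_4)$ is quadratic, and so is that of each of its marginals. The first four nodes can therefore be put in any order.
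\end{remark}

\begin{remark}
With four levels, (A2) cannot be weakened to the requirement that every edge have some nonzero log odds ratio. View each variable as a pair of bits. Let the first bits form a complete network with the edge $p-1\to p$ removed. Independently, let the second bits form a network with this edge only. The resulting DAG is complete, yet its last two nodes can be exchanged.
\end{remark}

\section{Algorithm}\label{sec:algo}

As in \citet{Peters14} and \citet{Ghoshal18}, we repeatedly find and remove the last node. The last node is a multi-logit function of all the others, and the difficulty is to certify that another node is not. Its lack of fit may lie in any of exponentially many interactions. We avoid searching among them by testing fitted models against one another, in the spirit of the tournaments of \citet{Devroye01}.

\subsection{A compatibility statistic}

Let $U\subset V$, and let $q_u$ and $q_a$ be proposed conditional distributions of $X_u$ and of $X_a$, each given all the other variables in $U$. If both are correct, they imply the same conditional odds ratios between $X_u$ and $X_a$ \citep{Arnold89}. We turn a disagreement into a bounded statistic, whose form is that of the doubly robust estimating functions for odds ratios \citep{Chen07,Tchetgen10}.

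Fix the coordinates other than $u$ and $a$. Write $q_u(t\mid v)$ for the probability of $x_u=t$ given $x_a=v$, and $q_a(v\mid t)$ for the reverse. For levels $t<t'$ of $X_u$ and $v\in\{1,2\}$, put
\[
A_v=q_a(v\mid t)\,q_u(t'\mid v),\qquad B_v=q_a(v\mid t')\,q_u(t\mid v),\qquad \Delta_{tt'}=A_1B_2-A_2B_1 .
\]
Let $f_{tt'}(1)=A_2+B_2$, $f_{tt'}(2)=-(A_1+B_1)$, and $f_{tt'}(v)=0$ for $v>2$. Define
\begin{align}
T(x)&=\sum_{t<t'}\sgn(\Delta_{tt'})\,f_{tt'}(x_a)\big\{I(x_u=t)\,q_u(t'\mid x_a)-I(x_u=t')\,q_u(t\mid x_a)\big\},\label{eq:T}\\
D(x)&=\sum_{t<t'}|\Delta_{tt'}|\,I(x_u\in\{t,t'\}).\nonumber
\end{align}

\begin{proposition}\label{prop:stat}
We have $|T|\le2$. Averaging $T$ over $x_u\sim q_u$ gives $0$, and averaging $T$ over $x_a\sim q_a$ gives $D$.
\end{proposition}

\begin{proof}
The bound holds because $|f_{tt'}|\le2$ and $q_u$ sums to one. The expression in braces has mean zero under $q_u$. Finally, $\sum_vf_{tt'}(v)A_v=-\sum_vf_{tt'}(v)B_v=\Delta_{tt'}$.
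\end{proof}

\subsection{Single elimination step}

We use two independent samples of size $n$ and three tuning constants,
\[
\kappa=\frac{1}{100krK},\qquad \tau=\Lambda^{-C_1},\qquad \varepsilon_0=\min\{\Lambda^{-C_2},\,\varepsilon/p\},
\]
where $\varepsilon\in(0,1)$ is the target KL error and $C_1,C_2$ depend only on $r$. For $j\notin S$, let $\hat p_{j\mid S}$ be the multi-logit regression of $X_j$ on $X_S$ fitted to the first sample. Its coefficients are restricted to $[-\log K,\log K]$, and the average log-likelihood is maximized to within $\varepsilon_0/4$. This is a convex problem.

Let $U$ be the set of nodes that remain. For $u\in U$, put $q_u=\hat p_{u\mid U\setminus\{u\}}$. For a sequence $(j_1,\ldots,j_L)$ of distinct nodes of $U$, with $L\in\{2,3\}$ and $a=j_1$, put
\begin{equation}\label{eq:qa}
q_a(x_a\mid x)\ \propto\ \prod_{i=1}^L\hat p_{j_i\mid U\setminus\{j_i,\ldots,j_L\}}(x_{j_i}\mid x),
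\end{equation}
normalized over $x_a$. This estimates the conditional distribution of $X_a$ given the rest of $U$ under the hypothesis that the ordering of $U$ ends with the sequence. We say that $u$ \emph{passes} in $U$ if, on the second sample,
\begin{itemize}
\item[(T1)] $\min_tq_u(t\mid X)<\kappa$ for at most a quarter of the observations;
\item[(T2)] the average of $\{I(X_u=t)-q_u(t\mid X)\}I(X_i=t')$ is at most $\tau$ in absolute value, for all $i\in U\setminus\{u\}$ and all levels $t,t'$;
\item[(T3)] the average of \eqref{eq:T}, formed from $q_u$ and \eqref{eq:qa}, is at most $\tau$ for every sequence with $a\ne u$.
\end{itemize}
A wrong sequence does no harm in (T3), because $T$ has mean zero whenever $q_u$ is correct. The right sequence exposes the wrong candidates. The next result makes this precise; in it, $\hat p_j$ stands for $\hat p_{j\mid\{1,\ldots,j-1\}}$.

\begin{proposition}\label{prop:step}
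Assume (A1) and (A2), and let $n\ge(\Lambda/\varepsilon)^C\log(2/\delta)$. With probability at least $1-\delta$, the following hold for all $m\ge2$, with $U=\{1,\ldots,m\}$.
\begin{itemize}
\item[(a)] Node $m$ passes in $U$.
\item[(b)] If $u$ passes in $U$ and $j\in\{m,m+1\}$ with $u<j\le p$, then the log odds ratios of $X_u$ in $\hat p_j$ are within $\eta/3$ of those in $p_j$.
\item[(c)] If $m>k$ and $\{m-k,\ldots,m-1\}\subset\Pi_m$, then no parent of $m$ passes in $U$.
\end{itemize}
\end{proposition}

\subsection{Backward elimination}

Each ordering determines a fitted network, namely the product of the regressions $\hat p_{j\mid S}$ of the nodes on their predecessors. Algorithm~\ref{algo} builds the ordering from its end.

\begin{algorithm}[ht]
\caption{Backward elimination for multi-logit networks}\label{algo}
\begin{algorithmic}[1]
\State $U\leftarrow V$
\While{$|U|>k$}
\State Find a node $u$ that passes in $U$; report failure if there is none\label{line:pick}
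\State Assign position $|U|$ to $u$, and set $U\leftarrow U\setminus\{u\}$
\EndWhile
\State Complete the ordering in all $|U|!$ ways
\State Return the fitted network with the largest likelihood on the first sample
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:complete}
Assume (A1) and (A2), and let $\calG$ be complete. If $n\ge(\Lambda/\varepsilon)^C\log(2/\delta)$, then with probability at least $1-\delta$, Algorithm~\ref{algo} assigns position $j$ to node $j$ for all $j>k$ and returns a multi-logit network $Q$ with $\KL(P\,\|\,Q)\le\varepsilon$. It solves $O(p^4)$ convex problems and runs in time polynomial in $n$.
\end{theorem}

\subsection{Nested parent sets}

Completeness ensures that every wrong candidate is a parent of the last node. For other graphs, the same effect is obtained by admitting as candidates only the parents of the node just removed. Call a position $j$ with $k<j<p$ \emph{nested} if
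\[
\{j-k,\ldots,j-1\}\subset\Pi_j\qquad\text{and}\qquad j\in\Pi_{j+1}\subset\Pi_j\cup\{j\}.
\]
All these positions are nested in a complete DAG, and also in an autoregression of any order between $k$ and $p$.

Suppose that at most $d$ of these positions are not nested. Guess which they are, and guess the nodes that occupy them and position $p$. At the other positions, choose in line~\ref{line:pick} a passing node that has a log odds ratio exceeding $\eta/2$ in magnitude in the regression of the previously removed node on $U$. Run through all guesses, and return the fitted network with the largest likelihood.

\begin{theorem}\label{thm:nested}
Assume (A1) and (A2), and suppose that at most $d$ of the positions $k<j<p$ are not nested. If $n\ge(\Lambda/\varepsilon)^C\log(2/\delta)$, then with probability at least $1-\delta$ this procedure returns a multi-logit network $Q$ with $\KL(P\,\|\,Q)\le\varepsilon$. Its running time is $p^{2d}$ times a polynomial in $n$.
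\end{theorem}

\section{Hardness for Sparse Networks}\label{sec:hard}

All variables in this section are binary and coded as $0$ and $1$.

\subsection{Statement of the results}

\begin{theorem}\label{thm:hard}
There are absolute constants $c_0,K_0,\eta_0>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm that draws observations from $P$ and runs in time polynomial in $p$ achieves either of the following with probability at least $2/3$.
\begin{itemize}
\item[(a)] For every binary network $P$ of maximum degree at most $19$ that satisfies (A1) and (A2) with $K=K_0$ and $\eta=\eta_0$, return a multi-logit network $Q$, on any DAG, with $\KL(P\,\|\,Q)\le c_0p$.
\item[(b)] Fix $\zeta\in(0,1)$. For every binary network $P$ that satisfies (A1) and (A2) with $K=K_0$ and $\eta=p^{-3}$, and in which $\Pi_j=\{1,\ldots,j-1\}$ for all $j>p^\zeta$, return a multi-logit network $Q$ with $\KL(P\,\|\,Q)\le c_0p^\zeta$.
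\end{itemize}
\end{theorem}

Part (b) complements Theorem~\ref{thm:nested}: a bounded number of exceptional positions can be handled in polynomial time, whereas $p^\zeta$ of them cannot unless $\mathrm{NP}=\mathrm{RP}$. Part (a) applies to the objective of \citet{Gu19}, the negative log-likelihood of $n$ observations plus $\lambda$ times the sum of the group norms of the edges. Denote this objective by $f_\lambda$.

\begin{corollary}\label{cor:pen}
There are constants $c,\lambda_0>0$ and a polynomial $n=n(p)$ such that the following holds for $\lambda=\lambda_0n$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, given $n$ observations from an arbitrary network in Theorem~\ref{thm:hard}(a), finds with probability at least $3/4$ an acyclic $\beta$ whose value $f_\lambda(\beta)$ is within $cnp$ of the minimum over all DAGs.
\end{corollary}

\subsection{Construction}

Consider formulas in which every clause has three literals, on distinct variables, and every variable occurs in five clauses. By \citet{Feige98}, there is $\varepsilon_F>0$ such that it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\varepsilon_F$ of the clauses. Given such a formula with $N$ variables, we define a distribution on $p=29N$ nodes. The name of a node also denotes its value.

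Each variable $v$ has three \emph{relays}: two literal nodes $y_v,y_{\neg v}$ and a marker $m_v$. Each relay has two private \emph{roots}. Each variable and each clause has a \emph{block}, which consists of three \emph{outputs} $o_1,o_2,o_3$ and one \emph{pair} of nodes $(c,c')$ for each input of the block. The block of a variable $v$ has the single input $m_v$. The inputs of a clause block are its three literal nodes.

The parents of a relay are its two roots and the following outputs. The node $y_v$ receives $o_1$ from the block of $v$, and $y_{\neg v}$ receives $o_2$ and $o_3$ from that block. The marker $m_v$ receives all outputs of the five clauses that contain $v$.

Let $\psi(t)=\log(1+e^t)$, and let $w>0$ be a small rational constant. For a block with $s=o_1+o_2+o_3$, and an input $z$ with pair $(c,c')$, put
\[
L_z(s)=c\,(1+ws+wz)+c'(1+ws+w-wz),\qquad F(s)=\psi(1+ws)+\psi(1+ws+w).
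\]
Changing $z$ exchanges the roles of $c$ and $c'$. In particular, $\sum_{c,c'}e^{L_z(s)}=e^{F(s)}$ for both values of $z$. Let $P$ be proportional to the product of the following factors:
\begin{equation}\label{eq:factors}
\begin{array}{ll}
\text{root } g: & \exp(g),\\[2pt]
\text{relay } y \text{ whose parents have sum } \sigma: & \exp\{y(1+w\sigma)-\psi(1+w\sigma)\},\\[2pt]
\text{variable block}: & \exp\{s+L_z(s)-\psi(1+wc+wc')\},\\[2pt]
\text{clause block}: & \exp\{s+\sum_zL_z(s)-2F(s)\}.
\end{array}
\end{equation}
The $\psi$ and $F$ terms in a block cancel the interactions created by summing out some of its nodes, much as the complementary priors of \citet{Hinton06} cancel explaining away. They give each block several logistic factorizations, and the choice among them encodes a truth assignment.

\begin{proposition}\label{prop:yes}
If the formula is satisfiable, then $P$ is a multi-logit network of maximum degree at most $19$, with coefficients in a finite set that depends only on $w$.
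\end{proposition}

\subsection{Reading an assignment from an ordering}

Given any ordering of the nodes, declare $v$ true if $y_v$ precedes $m_v$, and false otherwise.

\begin{proposition}\label{prop:no}
For every sufficiently small $w$ there is $c_1>0$ such that the following holds for all formulas. If the assignment of an ordering violates $M$ clauses, then every multi-logit network $Q$ compatible with that ordering has $\KL(P\,\|\,Q)\ge c_1M$.
\end{proposition}

To prove this, we show that a violated clause leaves a three-way interaction of order $w^3$ in the marginal distribution of an initial segment. The interaction involves the last node of the segment, so no logistic regression for that node can reproduce it, however many parents are used.

\section{Discussions}\label{sec:disc}

Under (A1) and (A2), complete multi-logit networks can be learned from observational data in polynomial time, while networks of bounded degree cannot unless $\mathrm{NP}=\mathrm{RP}$. The two results have a common source. A child imposes, through its normalizer, an interaction among its parents. In a complete network the last node is the only common child of its predecessor and any earlier node, so this interaction cannot be cancelled. In a sparse network several nonadjacent nodes may share their neighbors, their interactions may cancel, and deciding which of them are the children is a combinatorial problem.

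The results have limits. The exponent $C$ is large and has not been optimized, the algorithm takes $K$ and $\eta$ as input, and it has not been tested numerically. It gives no guarantee when $n<p$. The value $k=r^4$ for $r\ge3$ is unlikely to be sharp. Theorem~\ref{thm:hard} concerns algorithms that return a multi-logit network and does not exclude other density estimators. It also relies on exact cancellations, so it is consistent with the good performance of coordinate descent on simulated sparse networks. We do not know whether polynomial time is achievable on every DAG, with unbounded in-degree, once the coefficients of its edges are randomly perturbed.

\section*{Appendix: Proofs}

\subsection*{A.1\quad Odds ratios induced by a common child}

\begin{lemma}\label{lem:rigid}
Consider one regression of the form \eqref{eq:model}, with normalizer $Z$ and coefficients in $[-\log K,\log K]$. Let $u$, $a$ and the $k-2$ elements of a set $B$ be distinct covariates with $\eta$-strong tables. Let $x$ be a configuration in which $x_u=t$, the covariates in $B\cup\{a\}$ are at level $1$, and all response probabilities are at least $\kappa'>0$. Let $t'\ne t$. For $y\in\{0,1\}^B$, write $Z_{tv}(y)$ and $Z_{t'v}(y)$ for the normalizer when $x_u$ is set to $t$ or $t'$, $x_a$ to $v$, and $x_b$ to $1+y_b$ for $b\in B$. Then for every real $\rho$,
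\[
\max_y\left|1-\rho\,\frac{Z_{t'1}(y)Z_{t2}(y)}{Z_{t1}(y)Z_{t'2}(y)}\right|\ \ge\ \Big(\frac{\kappa'\eta}{K}\Big)^{C}.
\]
\end{lemma}

\begin{proof}
Let the response have $r'$ levels, with probabilities $\pi_\ell$ at $x$. Let $\alpha_\ell$, $\gamma_\ell$ and $\xi_{b\ell}$ be the factors by which the unnormalized weight of level $\ell$ changes when $x_u$ moves to $t'$, when $x_a$ moves to $2$, and when $x_b$ moves to $2$. They lie in $[K^{-2},K^2]$. Within each family, the logarithms for different levels differ by at least $\eta$. Expanding the products gives
\[
R(y):=\frac{Z_{t1}Z_{t'2}-\rho Z_{t'1}Z_{t2}}{Z(x)^2}=\sum_{\ell\le\ell'}c_{\ell\ell'}\prod_{b\in B}(\xi_{b\ell}\xi_{b\ell'})^{y_b},
\]
where, for any labeling of the levels,
\[
c_{11}=\pi_1^2\alpha_1\gamma_1(1-\rho),\qquad
c_{12}=\pi_1\pi_2\big\{(\alpha_1-\alpha_2)(\gamma_1-\gamma_2)+(1-\rho)(\alpha_1\gamma_2+\alpha_2\gamma_1)\big\}.
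\]
We have $|\alpha_1-\alpha_2|\,|\gamma_1-\gamma_2|\ge\eta^2K^{-4}$. Eliminating $1-\rho$ therefore shows that
\begin{equation}\label{eq:cc}
\max(|c_{11}|,|c_{12}|)\ge(\kappa'\eta/K)^C.
\end{equation}

The sum defining $R$ has $J=r'(r'+1)/2$ terms. Call $b$ \emph{separating} if each of $\xi_{b1}^2$ and $\xi_{b1}\xi_{b2}$ differs by at least $\eta K^{-4}$ from the other $J-1$ products $\xi_{b\ell}\xi_{b\ell'}$. If $r'=2$, every $b$ is separating, and $|B|\ge2=J-1$. If $r'\ge3$, then $|B|\ge r^4/2>r'(r'-1)J$. So at least $J$ elements of $B$ agree on which levels have the largest and the second largest $\xi_{b\ell}$. Label these levels $1$ and $2$; those elements are then separating.

We now remove one term per coordinate, as in Kruskal-type rank arguments \citep{Sidiropoulos00}. Take $(1,1)$ or $(1,2)$ as the target. To each of the other $J-1$ pairs $(\ell,\ell')$ assign its own separating $b$, and apply the operation
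\[
R\mapsto R|_{y_b=1}-\xi_{b\ell}\xi_{b\ell'}R|_{y_b=0}.
\]
Set the unused coordinates to zero. Only the target coefficient survives, multiplied by a number of magnitude at least $(\eta K^{-4})^{J-1}$. The result is at most $(1+K^4)^{J-1}\max|R|$ in magnitude. By \eqref{eq:cc}, $\max|R|\ge(\kappa'\eta/K)^C$. The lemma follows because $Z_{t1}Z_{t'2}\le K^CZ(x)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By downward induction on $m>k$, it suffices to show that no $u<m$ has a multi-logit conditional distribution given the rest of $U=\{1,\ldots,m\}$.

The node $\max(u,k)+1\le m$ is a child of $u$, so the last child $s$ of $u$ in $U$ satisfies $s>k$. Let $a$ be the largest element of $\{s-1,s-2\}\setminus\{u\}$. Since $\max(u,a)=s-1$, the node $s$ is the only common child of $u$ and $a$ in $U$. Hence the odds ratio between $X_u\in\{t,t'\}$ and $X_a\in\{1,2\}$, given the rest of $U$, is a constant multiple of $Z_{t'1}Z_{t2}/(Z_{t1}Z_{t'2})$ with $Z=Z_s$. By Lemma~\ref{lem:rigid} with $B\subset\{s-k,\ldots,s-1\}\setminus\{u,a\}$, this ratio is not constant. A multi-logit conditional distribution for $X_u$ would make it constant.
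\end{proof}

\subsection*{A.2\quad Analysis of the algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
We choose $C_1$ large, then $C_2$, and finally the exponent in the sample size. The constants $C$ in this proof do not depend on these choices. Expectations are over a fresh observation $X$, with the fitted models held fixed.

\emph{Concentration.} In any of the regressions, the log-likelihood of one observation is bounded by $H=2p\log K+\log r$. It is $2p$-Lipschitz, in the maximum norm, in at most $r^2p$ coefficients. Apply Hoeffding's inequality on a grid of coefficients, with a union bound over the at most $p2^p$ regressions. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:unif}
\text{every average log-likelihood is within $\varepsilon_0/4$ of its expectation,}
\end{equation}
uniformly over the allowed coefficients. Given the first sample, the tests for all sets $U$ involve at most $Cp^42^p$ averages of functions bounded by $2$. With probability at least $1-\delta/2$, each is within $\tau/2$ of its expectation. Both statements need only $n\ge(pH/\varepsilon_0)^C\log(2/\delta)$, as $\varepsilon_0\le\tau$. We work on these two events.

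\emph{Accuracy of the correct regressions.} By \eqref{eq:unif} and (A1), $\E\,\KL(p_j\,\|\,\hat p_j)\le\varepsilon_0$. Put $g_\ell=\log\{\hat p_j(\ell\mid X)/p_j(\ell\mid X)\}$, so that $|g_\ell|\le H$. We have
\[
\KL(p_j\,\|\,\hat p_j)=\sum_\ell p_j(\ell\mid X)(e^{g_\ell}-1-g_\ell),\qquad e^g-1-g\ge\frac{g^2}{2+|g|}.
\]
The Cauchy--Schwarz inequality and (A1) now give, for $C_2$ large,
\begin{equation}\label{eq:L1}
\E|g_\ell|\le\{(2+H)K\varepsilon_0\}^{1/2}\le\tau/4 .
\end{equation}
In particular $(6\varepsilon_0)^{1/2}\le\tau/4$. If $p_j(\ell\mid X)\ge e\kappa$ and $|g_\ell|\le1$, then $\hat p_j(\ell\mid X)\ge\kappa$. So Markov's inequality yields
\begin{equation}\label{eq:overlap}
P\Big(\min_\ell\min\{p_j(\ell\mid X),\hat p_j(\ell\mid X)\}<\kappa\Big)\le re\kappa K+r\tau/4\le\frac{1}{25k}.
\end{equation}

\emph{Part (a).} Here $q_m=\hat p_m$, and (T1) follows from \eqref{eq:overlap}. The functions in (T2) and (T3) are bounded by $2$ and have mean zero when $x_m$ is drawn from $q_m$. By Pinsker's inequality, $\E\|q_m-p_m\|_1\le\tau/4$. Their expectations are thus at most $\tau/2$ in magnitude, and their sample averages at most $\tau$.

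\emph{Part (b).} Fix two levels $\ell,\ell'$ of $X_j$. The normalizers cancel in $h=g_\ell-g_{\ell'}$, so
\[
h=h_0+\sum_{i<j}h_i(X_i),\qquad |h_i|\le4\log K,\qquad \E|h|\le\tau/2 .
\]
This is a function of $X_U$. The errors in the log odds ratios of $X_u$ are differences of two values of $h_u$. It therefore suffices to bound $\osc h_u=\max h_u-\min h_u$.

Put $e_t=I(X_u=t)-q_u(t\mid X)$. By (T2), $|\E[e_tf(X_i)]|\le2r\tau\max|f|$ for every $i\in U\setminus\{u\}$ and every function $f$, constants included. Subtracting these terms from $\E[e_th]$ gives, for every $t$,
\[
\big|\E\big[q_u(t\mid X)\{h_u(t)-h_u(X_u)\}\big]\big|=\big|\E\big[e_t\{h_u(X_u)-h_u(t)\}\big]\big|\le\Lambda^C\tau .
\]
Add these inequalities for a maximizer and a minimizer $t$ of $h_u$. In both cases the integrand on the left has constant sign, so
\[
\osc h_u\cdot\E\min_tq_u(t\mid X)\le2\Lambda^C\tau .
\]
By (T1) the last expectation is at least $\kappa/2$. Hence $\osc h_u\le\eta/3$ for $C_1$ large.

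\emph{Part (c).} Suppose that a parent $u$ of $m$ passes. Let $W=\{m-k,\ldots,m\}$. Let $\calE$ be the set of configurations of $U$ at which all the probabilities $q_u$, $p_j$ and $\hat p_j$, $j\in W$, are at least $\kappa$. By (T1) and \eqref{eq:overlap}, $P(\calE)\ge1/2$.

Changing one covariate changes a multi-logit probability by a factor of at most $K^4$. So these probabilities remain at least $\Lambda^{-C}$ when a configuration in $\calE$ is altered on $W\cup\{u\}$. In particular, if the value of $X_{U\setminus W}$ extends to a point of $\calE$, then every value of $X_W$ has conditional probability at least $\Lambda^{-C}$. For every $f\ge0$, this gives
\begin{equation}\label{eq:flip}
\E f(X)\ge\Lambda^{-C}\,\E\Big[I(X\in\calE)\max\{f(x'):x'_{U\setminus W}=X_{U\setminus W}\}\Big].
\end{equation}
Take $f=|h|$ with $j=m$. The maximum is at least $\osc h_b/2$ for each $b\in W\setminus\{m\}$, so $\osc h_b\le\Lambda^C\tau\le\eta/3$. Together with (b), this shows that in $\hat p_m$ the tables of $u$ and of all nodes in $W\setminus\{m\}$ are $\eta/2$-strong.

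Let $a$ be the largest element of $\{m-1,m-2\}\setminus\{u\}$, and use the sequence $(a,\ldots,m)$ in \eqref{eq:qa}. Fix $x\in\calE$, let $t=x_u$, and choose $t'\ne t$. Exchanging $t$ and $t'$ only changes the sign of $\Delta_{tt'}$, so their order is immaterial. The odds ratio between $X_u$ and $X_a$ implied by $q_u$ is constant. Among the normalizers of the factors in \eqref{eq:qa}, only the normalizer $Z$ of $\hat p_m$ depends on both $x_u$ and $x_a$. Therefore
\[
|\Delta_{tt'}|=A_2B_1\left|1-\frac{A_1B_2}{A_2B_1}\right|=A_2B_1\left|1-\rho\,\frac{Z_{t'1}Z_{t2}}{Z_{t1}Z_{t'2}}\right|,
\]
where $\rho$ does not depend on the other coordinates. The normalizing sum in \eqref{eq:qa} is at most one, so $A_2B_1\ge\Lambda^{-C}$ however $x$ is altered on $W$. Apply Lemma~\ref{lem:rigid} to $\hat p_m$, with $B\subset W\setminus\{m,u,a\}$. It shows that $D\ge\Lambda^{-C}$ at some configuration that differs from $x$ only on $B$. By \eqref{eq:flip}, $\E D\ge\Lambda^{-C}$.

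Finally, $q_a$ is the conditional distribution of $X_a$ given the rest of $U$ under $p_1\cdots p_{a-1}\hat p_a\cdots\hat p_m$. The KL divergence from the law of $X_U$ to this distribution is at most $3\varepsilon_0$. By the chain rule and Pinsker's inequality, the expected $\ell_1$ distance between $q_a$ and the true conditional distribution is at most $(6\varepsilon_0)^{1/2}\le\tau/4$. Proposition~\ref{prop:stat} then gives $\E T\ge\E D-\tau/2$. The sample average of $T$ is thus at least $\Lambda^{-C}-\tau$, which exceeds $\tau$ for $C_1$ large. This contradicts (T3).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:complete} and~\ref{thm:nested}]
Work on the events of the preceding proof. If $\calG$ is complete, then by (a) and (c) node $m$ is the only node that passes in $\{1,\ldots,m\}$, for every $m>k$.

For Theorem~\ref{thm:nested}, consider the run with the correct guesses, at a nested position $m$. Node $m$ passes, and by (b) its log odds ratios in $\hat p_{m+1}$ are at least $2\eta/3$ in magnitude. Any other passing node lies outside $\Pi_m$ by (c), and hence outside $\Pi_{m+1}$. By (b), its log odds ratios in $\hat p_{m+1}$ are at most $\eta/3$ in magnitude. So $m$ is chosen.

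In both cases the true ordering is among those compared at the end. By \eqref{eq:unif}, its fitted network has average log-likelihood at least $\E\log P(X)-p\varepsilon_0/2$. The same then holds for the selected $Q$, and \eqref{eq:unif} gives $\KL(P\,\|\,Q)\le p\varepsilon_0\le\varepsilon$.

Each elimination step uses $O(p^3)$ regressions and $O(p^4)$ sample averages. Projected gradient descent solves each regression to the required accuracy in polynomial time. There are at most $p^{2d+1}$ guesses.
\end{proof}

\subsection*{A.3\quad Analysis of the construction}

\begin{proof}[Proof of Proposition~\ref{prop:yes}]
We first factorize the blocks, using the fact that every function of one binary variable is affine.

In a variable block, choose any output $o$ to be \emph{late}, and let $s'$ be the sum of the two early ones. The factor in \eqref{eq:factors} equals
\[
e^{s'+F(s')}\cdot e^{L_z(s')-F(s')}\cdot e^{o(1+wc+wc')-\psi(1+wc+wc')}.
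\]
Up to a constant, the first term is a distribution of two binary variables, and hence a logistic network. The second is a product of logistic regressions of $c$ and $c'$ on $z$ and the early outputs. The third is a logistic regression of $o$ on $(c,c')$.

In a clause block, choose any input $z$ to be \emph{active}, with pair $(c,c')$. For each other input $z'$, the term $e^{L_{z'}(s)-F(s)}$ is a product of logistic regressions of its pair on $z'$ and the outputs. The remaining term $e^{s+L_z(s)}$ is the product of three logistic regressions of the outputs on $(c,c')$ and of
\[
\exp\{c(1+wz)+c'(1+w-wz)+3\psi(1+wc+wc')\}.
\]
By symmetry, the sum of this expression over $(c,c')$ does not depend on $z$. It is thus a constant times a logistic regression of $c$ on $z$ and one of $c'$ on $(c,z)$.

Take a satisfying assignment. In each variable block, let the late output be a parent of the false literal node. In each clause block, let a true literal be active. Order the nodes as follows:
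\begin{enumerate}
\item all roots, the early outputs of the variable blocks, and the true literal nodes;
\item the active pairs, the outputs of the clause blocks, and the markers;
\item the pairs of the variable blocks, the late outputs, and the false literal nodes;
\item the remaining pairs.
\end{enumerate}
Every node comes after the covariates of its regression. The product of the regressions is therefore a multi-logit network, and it equals $P$ because it is proportional to $P$. The largest degree is that of a marker, which has $17$ parents and two children. Only finitely many different regressions occur.
\end{proof}

For Proposition~\ref{prop:no}, expand $\log P(x)=\text{const}+\sum_Ah_A\prod_{i\in A}x_i$. All $O(\cdot)$ terms below are uniform in the formula. Each node occurs in a bounded number of nonzero terms. Say that a relay is \emph{linked} to each of its parents, and that a pair node is linked to its input and to the outputs of its block; the relation is symmetric. Put $\theta=\psi'''(1)\ne0$. Taking finite differences in \eqref{eq:factors} gives:
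\begin{itemize}
\item $h_i=1+O(w)$ for every node;
\item $h_{ij}=\pm w+O(w^2)$ for linked nodes, with the minus sign only between $c'$ and its input, and $h_{ij}=O(w^2)$ otherwise;
\item $h_J=-n_J\theta w^3+O(w^4)$ for a triple $J$, where $n_J$ counts the terms $-\psi(\cdot)$ whose argument contains all of $J$, and $-2F$ counts as four such terms;
\item $h_A=O(w^4)$ for $|A|\ge4$.
\end{itemize}
Consequently each node, given all the others and hence given any subset of them, equals one with probability $\psi'(1)+O(w)$. For small $w$ this probability lies in $[1/4,3/4]$.

\begin{lemma}\label{lem:third}
Let $J=\{i,j,l\}\subset S\subset V$, let $P_S$ be the law of $X_S$, and let $\partial_J$ denote the mixed third difference in the coordinates of $J$. Uniformly in $S$ and in $x_{S\setminus J}$,
\[
\partial_J\log P_S=h_J+\theta\sum_{t\notin S}h_{ti}h_{tj}h_{tl}+O(w^4).
\]
\end{lemma}

\begin{proof}
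Fix $x_{S\setminus J}$, and let $\nu$ be the law of $X_{V\setminus S}$ given these values and $X_J=0$. Up to a term free of $x_J$,
\[
\log P_S=Y_1+\log\E_\nu e^{Y_2+Y_3},
\]
where $Y_1+Y_2+Y_3$ collects the monomials $A$ that meet $J$. Here $Y_1$ contains those with $A\subset S$, $Y_2$ the others of size two, and $Y_3$ the rest. Clearly $\partial_JY_1=h_J+O(w^4)$.

Since $Y_2=O(w)$ and $Y_3=O(w^3)$, we have
\[
\log\E_\nu e^{Y_2+Y_3}=\log\E_\nu e^{Y_2}+\E_\nu Y_3+O(w^4).
\]
A monomial of $Y_3$ that contains $J$ has size at least four, so $\partial_J\E_\nu Y_3=O(w^4)$.

Write $Y_2=x_iG_i+x_jG_j+x_lG_l$, with $G_i=\sum_{t\notin S}h_{ti}X_t$. Expand $\log\E_\nu e^{Y_2}$ to the third cumulant, with remainder $O(w^4)$. The first two cumulants have degree at most two in $x_J$ and vanish under $\partial_J$. The third contributes the joint cumulant of $G_i,G_j,G_l$. Under $\nu$, any bounded number of nodes are within $O(w)$ in total variation of independent Bernoulli variables with mean $\psi'(1)$, whose third cumulant is $\theta$. So the joint cumulant of $X_t,X_{t'},X_{t''}$ is $\theta I(t=t'=t'')+O(w)$. The lemma follows by multilinearity.
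\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
Consider the following triples $J$, where $g,g'$ are the roots of a relay $y$.
\begin{center}
\begin{tabular}{llc}
\hline
Triple $J$ & Nodes linked to all of $J$ & $n_J$\\
\hline
$g$, $g'$ and another parent of $y$ & $y$ & $1$\\
$g$, $g'$ and a pair node with input $y$ & $y$ & $0$\\
outputs of a variable block & its two pair nodes & $0$\\
outputs of a clause block & its six pair nodes and three markers & $7$\\
\hline
\end{tabular}
\end{center}
Given the ordering, let $S$ be the initial segment that ends with the last node of $J$. Let $N_J$ be the number of nodes in the middle column that lie outside $S$. A negative link occurs only in the second row, where $n_J=0$. Hence Lemma~\ref{lem:third} gives
\[
|\partial_J\log P_S|=|\theta|w^3|N_J-n_J|+O(w^4).
\]
Call $J$ \emph{defective} if $N_J\ne n_J$. For small $w$, a defective triple has $|\partial_J\log P_S|\ge|\theta|w^3/2$ at every configuration.

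Suppose that none of the triples belonging to a given clause, or to the blocks and relays of its three variables, is defective. By the first row, each of these relays follows all its parents. By the second row, it then precedes every pair of which it is the input. By the third row, the pair of each variable $v$ precedes some output of its block, so $m_v$ precedes at least one of $y_v$ and $y_{\neg v}$. The three markers follow all outputs of the clause. By the fourth row, two pair nodes of the clause must then precede its last output. Thus one of its literal nodes precedes all three markers. If that literal is $v$, then $v$ is true. If it is $\neg v$, then $y_v$ follows $m_v$, and $v$ is false. In either case the clause is satisfied.

Each triple concerns at most five clauses, and each node lies in a bounded number of triples. So the number of nodes that are last in a defective triple is at least a constant times $M$.

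Let $l$ be last in a defective triple $\{i,j,l\}$. Under $P$, the logit of $X_l$ given its predecessors has a mixed difference in $(x_i,x_j)$ of magnitude at least $|\theta|w^3/2$. Under $Q$ this difference is zero. For each value of the other predecessors, the two logits therefore differ by at least $|\theta|w^3/8$ at some value of $(x_i,x_j)$. That value has conditional probability at least $1/16$, and there the conditional probability of $X_l=1$ lies in $[1/4,3/4]$. Node $l$ thus contributes at least a positive constant, depending only on $w$, to the chain rule for $\KL(P\,\|\,Q)$. Summing over these nodes completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Flipping one node changes the conditional probabilities of boundedly many others, each by $O(w)$. Fix $w$ so that Proposition~\ref{prop:no} holds and these changes sum to at most $1/2$. Then one step of the single-site Gibbs sampler contracts the expected Hamming distance between adjacent states by a factor $1-1/(2p)$. By path coupling \citep{Bubley97}, the sampler is within $\delta$ of $P$ in total variation after $O(p\log(p/\delta))$ steps. So, from the formula alone, we can simulate polynomially many observations with total error at most $1/10$ in total variation.

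(a) Run the supposed algorithm on these observations, stopping it at its time bound. Take a topological ordering of its output, and accept if the resulting assignment violates less than a fraction $\varepsilon_F$ of the clauses. A formula of the second type in Feige's theorem is never accepted. For a satisfiable formula, Proposition~\ref{prop:yes} shows that $P$ belongs to the stated class, with constants $K_0$ and $\eta_0$, once edges with zero coefficient are deleted. With probability greater than $1/2$, the assignment then violates at most $c_0p/c_1$ clauses, by Proposition~\ref{prop:no}. There are $5N/3$ clauses and $p=29N$, so the formula is accepted if $c_0$ is small. Hence $\mathrm{NP}=\mathrm{RP}$.

(b) Let $q=29N$ and $p=\lceil q^{1/\zeta}\rceil$, so that $q\le p^\zeta\le2q$. Append $p-q$ nodes, each with logit equal to $p^{-3}$ times the sum of all earlier nodes. The enlarged distribution can be simulated, and it belongs to the stated class when the formula is satisfiable and large. Its logarithm is uniformly within $1/p$ of that of the product of $P$ with a uniform distribution, and the same follows for all marginals. So third differences change by at most $8/p$, and conditional probabilities by a factor of at most $e^{2/p}$. For large $p$ the proof of Proposition~\ref{prop:no} therefore applies with a smaller $c_1$, and we conclude as in (a).
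\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
Let $\beta^*$ be the true parameter, and let $\beta$ be a successful output. Then $f_\lambda(\beta)\le f_\lambda(\beta^*)+cnp=O(np)$. The group norm of an edge is at least $1/\sqrt2$ times the magnitude of its logistic coefficient, so these magnitudes sum to $O(p/\lambda_0)$. By (A1), with probability tending to one, both levels of every node have sample frequency at least $1/(2K_0)$. The bound on the negative log-likelihood then forces the intercepts to be $O(p/\lambda_0)$ as well.

The grid argument for \eqref{eq:unif} needs a sample size polynomial in $p$ and in the bound on the coefficients. Hence, for a suitable polynomial $n(p)$ and with probability tending to one, the average log-likelihoods of $\beta$ and $\beta^*$ are within $1$ of their expectations. The penalty of $\beta^*$ is $O(\lambda_0np)$, so the network $Q$ defined by $\beta$ satisfies
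\[
\KL(P\,\|\,Q)\le cp+O(\lambda_0p)+2 .
\]
For small $c$ and $\lambda_0$ and large $p$, this is at most $c_0p$. The reduction in the proof of Theorem~\ref{thm:hard}(a) now applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arnold and Press(1989)]{Arnold89}
Arnold, B.~C. and Press, S.~J. (1989), ``Compatible Conditional Distributions,'' \textit{Journal of the American Statistical Association}, 84, 152--156.

\bibitem[Bhattacharyya et~al.(2024)]{Bhattacharyya24}
Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. (2024), ``Learnability of Parameter-Bounded Bayes Nets,'' arXiv:2407.00927.

\bibitem[Bubley and Dyer(1997)]{Bubley97}
Bubley, R. and Dyer, M. (1997), ``Path Coupling: A Technique for Proving Rapid Mixing in Markov Chains,'' in \textit{Proceedings of the 38th Annual Symposium on Foundations of Computer Science}, pp. 223--231.

\bibitem[Chen(2007)]{Chen07}
Chen, H.~Y. (2007), ``A Semiparametric Odds Ratio Model for Measuring Association,'' \textit{Biometrics}, 63, 413--421.

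\bibitem[Chickering(1996)]{Chickering96}
Chickering, D.~M. (1996), ``Learning Bayesian Networks is NP-Complete,'' in \textit{Learning from Data: Artificial Intelligence and Statistics V}, Springer, pp. 121--130.

\bibitem[Chickering et~al.(2004)]{Chickering04}
Chickering, D.~M., Heckerman, D., and Meek, C. (2004), ``Large-Sample Learning of Bayesian Networks is NP-Hard,'' \textit{Journal of Machine Learning Research}, 5, 1287--1330.

\bibitem[Dasgupta(1999)]{Dasgupta99}
Dasgupta, S. (1999), ``Learning Polytrees,'' in \textit{Proceedings of the Fifteenth Conference on Uncertainty in Artificial Intelligence}, pp. 134--141.

\bibitem[Deng et~al.(2026)]{Deng26}
Deng, C., Lee, I., and Aragam, B. (2026), ``Nonasymptotic Causal Structure Learning in Generalized Linear DAGs with Continuous Optimization,'' arXiv:2611.11667.

\bibitem[Devroye and Lugosi(2001)]{Devroye01}
Devroye, L. and Lugosi, G. (2001), \textit{Combinatorial Methods in Density Estimation}, Springer.

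\bibitem[Feige(1998)]{Feige98}
Feige, U. (1998), ``A Threshold of $\ln n$ for Approximating Set Cover,'' \textit{Journal of the ACM}, 45, 634--652.

\bibitem[Gao and Aragam(2021)]{Gao21}
Gao, M. and Aragam, B. (2021), ``Efficient Bayesian Network Structure Learning via Local Markov Boundary Search,'' in \textit{Advances in Neural Information Processing Systems}, vol.~34.

\bibitem[Ghoshal and Honorio(2018)]{Ghoshal18}
Ghoshal, A. and Honorio, J. (2018), ``Learning Linear Structural Equation Models in Polynomial Time and Sample Complexity,'' in \textit{Proceedings of the 21st International Conference on Artificial Intelligence and Statistics}, pp. 1466--1475.

\bibitem[Gu et~al.(2019)]{Gu19}
Gu, J., Fu, F., and Zhou, Q. (2019), ``Penalized Estimation of Directed Acyclic Graphs From Discrete Data,'' \textit{Statistics and Computing}, 29, 161--176; arXiv:1403.2310.

\bibitem[Heckerman and Geiger(1995)]{Heckerman95}
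Heckerman, D. and Geiger, D. (1995), ``Likelihoods and Parameter Priors for Bayesian Networks,'' technical report, Microsoft Research; arXiv:2105.06241.

\bibitem[Hinton et~al.(2006)]{Hinton06}
Hinton, G.~E., Osindero, S., and Teh, Y.-W. (2006), ``A Fast Learning Algorithm for Deep Belief Nets,'' \textit{Neural Computation}, 18, 1527--1554.

\bibitem[Janzing et~al.(2009)]{Janzing09}
Janzing, D., Sun, X., and Sch\"olkopf, B. (2009), ``Distinguishing Cause and Effect via Second Order Exponential Models,'' arXiv:0910.5561.

\bibitem[Park and Raskutti(2018)]{Park18}
Park, G. and Raskutti, G. (2018), ``Learning Quadratic Variance Function (QVF) DAG Models via OverDispersion Scoring (ODS),'' \textit{Journal of Machine Learning Research}, 18(224), 1--44.

\bibitem[Peters et~al.(2014)]{Peters14}
Peters, J., Mooij, J.~M., Janzing, D., and Sch\"olkopf, B. (2014), ``Causal Discovery with Continuous Additive Noise Models,'' \textit{Journal of Machine Learning Research}, 15, 2009--2053.

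\bibitem[Shimizu et~al.(2011)]{Shimizu11}
Shimizu, S., Inazumi, T., Sogawa, Y., Hyv\"arinen, A., Kawahara, Y., Washio, T., Hoyer, P.~O., and Bollen, K. (2011), ``DirectLiNGAM: A Direct Method for Learning a Linear Non-Gaussian Structural Equation Model,'' \textit{Journal of Machine Learning Research}, 12, 1225--1248.

\bibitem[Sidiropoulos and Bro(2000)]{Sidiropoulos00}
Sidiropoulos, N.~D. and Bro, R. (2000), ``On the Uniqueness of Multilinear Decomposition of $N$-Way Arrays,'' \textit{Journal of Chemometrics}, 14, 229--239.

\bibitem[Tchetgen~Tchetgen et~al.(2010)]{Tchetgen10}
Tchetgen~Tchetgen, E.~J., Robins, J.~M., and Rotnitzky, A. (2010), ``On Doubly Robust Estimation in a Semiparametric Odds Ratio Model,'' \textit{Biometrika}, 97, 171--180.

\bibitem[Ye et~al.(2022)]{Ye24}
Ye, Q., Amini, A.~A., and Zhou, Q. (2022), ``Distributed Learning of Generalized Linear Causal Networks,'' arXiv:2201.09194.

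\end{thebibliography}

\end{document}
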